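\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Robust Reach-avoid Verification Is Undecidable\\ for Quadratic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we show that robustness does not make reach-avoid verification over an unbounded time horizon decidable, even in a bounded state space. A verification instance is robust if its answer survives all sufficiently small perturbations of the dynamics and of the initial, safe and target sets; the admissible size of the perturbations is not part of the input. Robust safety instances on bounded domains are known to be decidable. We construct one quadratic ordinary differential equation with rational coefficients, in a fixed but large dimension, whose safe set and target set are concentric balls, together with a computable sequence of initial balls. Every instance in the sequence is robust, yet no algorithm determines which of them satisfy the reach-avoid property. Dimension 22 suffices if a higher degree is allowed. With polygonal curves as initial sets, all violated instances remain violated under perturbations of one fixed size. Consequently, no sound and algorithmically checkable class of refutation certificates covers all robust violations. The proof makes the flow contract a loop of initial states whenever this is topologically possible, which reduces the word problem for groups to the verification problem. Finally, we show that robust instances are decidable for affine dynamics and for a single initial state, so the result is sharp in the degree and in the dimension of the initial set.
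\end{abstract}

\section{Introduction}
Many requirements on a continuous-time system ask that all trajectories from an initial set enter a target set without leaving a safe set beforehand. When no deadline is given, this reach-avoid property is usually verified by searching for a certificate with convex optimization \cite{PR,KHJ}. Xue, Zhan, Fr\"anzle, Wang and Liu \cite{Xue} unified and extended such certificates as guidance-barrier functions. Their procedure raises the degree of a semi-definite program until it becomes feasible. If this does not happen, the user learns nothing: the degree may be too low, or the property may be false. A complete method would need a stopping rule, or a second class of certificates that refute the property.

Such a method cannot work on every input, since polynomial differential equations simulate Turing machines \cite{GCB,CMP}. The standard response, going back to Fr\"anzle \cite{Fr99}, is that undecidability comes from instances whose answer changes under arbitrarily small perturbations, and that these do not matter in engineering. One therefore asks for an algorithm that is never wrong and terminates on all robust instances. A problem with such an algorithm is called quasi-decidable. Safety verification on bounded domains is quasi-decidable, even for nonlinear hybrid systems \cite{Ra14}.

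In this paper we prove that reach-avoid verification is not. The reason is that a violation can be robust although no individual initial state violates the property robustly. Every perturbed system then has a bad trajectory for a topological reason, and the presence of such a reason is undecidable. We build a system that winds a segment of initial states along a loop in a simplicial complex and anchors both ends in the target. It then searches for a contraction of the loop. If one exists, the system carries it out and all trajectories reach the target. If none exists, no nearby system can bring all trajectories to the target, because its flow would be such a contraction.

Our contributions are as follows.
\begin{enumerate}
\item For a fixed quadratic vector field in a fixed dimension, with balls as safe, target and initial sets, no algorithm separates robustly satisfied from robustly violated instances (Theorem~\ref{main}). The same holds for a fixed polynomial field on $\R^{22}$. All trajectories from the initial sets are robustly safe, so the difficulty lies entirely in the eventuality.
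\item Every sound and algorithmically checkable class of refutation certificates misses infinitely many instances that stay violated under all perturbations of one fixed size (Corollary~\ref{cor}). In these instances the initial set is a polygonal curve.
\item The problem is quasi-decidable for affine dynamics and for a single initial state (Theorem~\ref{pos}). Since Theorem~\ref{main} also holds for segments, degree two and a one-dimensional initial set are both minimal.
\end{enumerate}
The satisfied instances in our construction have positive robustness margins, but we give no lower bound on them. The result therefore does not affect procedures that receive a tolerance and may reject an instance as soon as some perturbation within that tolerance fails.

\subsection*{Related Work}
Decidability under robustness assumptions is known for safety \cite{Fr99,AB,Ra14}, and robust safety implies the existence of barrier certificates \cite{Ra18}. See \cite{PQ} for a recent complete axiomatization in the bounded-time case. Termination results for progress properties under noise \cite{Fr01} and for temporal properties of discrete-time hybrid systems \cite{DPR} use other system models and their own notions of robustness. The closest positive result is due to Neumann \cite{Neu}, who decides all robust instances of the problem whether one point escapes a closed set under a continuous map. For flows, our theorem shows that the point cannot be replaced by a segment.

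On the negative side, simulations of Turing machines that tolerate perturbations \cite{GCB,GZ} use unbounded state spaces. Polynomial flows on a sphere can also simulate Turing machines \cite{CMP}, and stability of polynomial vector fields was recently shown to be undecidable \cite{Ko,SLL}. These results concern the exact system. By Theorem~\ref{pos}, no reduction to the trajectory of a single point in a bounded safe set can give our result. The robust undecidability of \cite{HR} refers to perturbations of the timing of trajectories, with the model kept exact.

The closest negative result is that of Franek, Ratschan and Zgliczynski \cite{FRZ}. Building on \cite{FK}, they exclude quasi-decision procedures for general systems of equations and inequalities, provided that the procedure sees the functions only through an interval oracle. We take from them the idea of an undecidable topological obstruction. Our algorithms may read the exact coefficients, so the nominal system must itself succeed whenever the obstruction vanishes. Achieving this with one fixed vector field is the main step of the proof. We also use Branicky's two-phase clock \cite{Br} and Wa\.zewski's argument on the continuity of hitting times \cite{Wa}.

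Section~\ref{pre} formulates the problem. Section~\ref{und} proves the undecidability result, Section~\ref{dec} treats the decidable cases, and Section~\ref{con} concludes.

\section{Preliminaries}
\label{pre}
Norms are Euclidean, and $(s)_+=\max\{s,0\}$. For $\mathcal S\subseteq\R^n$ and $\eps>0$ we write $\mathcal S^{\eps}=\{\bm x\mid\dist(\bm x,\mathcal S)<\eps\}$ and $\mathcal S^{-\eps}=\{\bm x\mid\dist(\bm x,\mathcal S^c)>\eps\}$. The flow of $\dot{\bm x}=\bm f(\bm x)$ is $\bm\phi_t$. Differential inequalities along trajectories hold almost everywhere.

\subsection{Problem Formulation}
\begin{definition}[Reach-Avoid Property]
An instance $(\bm f,\X,\X_r,\X_0)$ consists of a polynomial vector field $\bm f$, a bounded open safe set $\X$, an open target set $\X_r\subseteq\X$ and an initial set $\X_0\subseteq\X$. The sets are semi-algebraic and all coefficients are rational. The instance is satisfied if for every trajectory with $\bm x(0)\in\X_0$ there is $T>0$ such that $\bm x(T)\in\X_r$ and $\bm x([0,T])\subseteq\X$. Otherwise it is violated.
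\end{definition}

\begin{definition}[Robustness]
\label{rob}
An $\eps$-perturbation of an instance is a tuple $(\bm g,\X',\X_r',\X_0')$ such that
\begin{enumerate}
\item $\bm g(t,\bm x)$ is measurable in $t$, locally bounded and locally Lipschitz in $\bm x$ uniformly in $t$, and $\|\bm g(t,\bm x)-\bm f(\bm x)\|\le\eps$ for $t\ge0$ and $\bm x\in\X^\eps$;
\item $\X^{-\eps}\subseteq\X'\subseteq\X^{\eps}$ and $\X_r^{-\eps}\subseteq\X_r'\subseteq\X_r^{\eps}$;
\item $\iota(\X_0)\subseteq\X_0'\subseteq\X_0^\eps$ for some continuous map $\iota$ with $\|\iota(\bm x)-\bm x\|<\eps$ on $\X_0$.
\end{enumerate}
The instance is satisfied (violated) with margin $\eps$ if all its $\eps$-perturbations are satisfied (violated). It is robustly satisfied (violated) if this holds for some $\eps>0$. In either case it is called robust.
\end{definition}

Definition~\ref{rob} covers errors in the coefficients, disturbance signals, and time-varying Lipschitz feedback of small amplitude. A class of instances is \emph{quasi-decidable} if some algorithm never gives a wrong answer on it and halts on all its robust members. The following example shows the kind of violation that we exploit.

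\begin{example}
Let $\dot x=x-x^3$, $\X=(-2,2)$, $\X_r=\{x\mid(x^2-1)^2<1/4\}$ and $\X_0=(-1/2,1/2)$. Only the state $0$ violates the property, and an arbitrarily small perturbation sends it to the target. Still, the instance is robustly violated. For any small perturbation, the initial states whose trajectories leave $[-0.6,0.6]$ to the left and to the right form two disjoint nonempty open sets, and these cannot cover an interval.
\end{example}

\subsection{Existing Results}
We first recall the most general certificate of \cite{Xue}.

\begin{proposition}[{\cite[Proposition 7]{Xue}}]
\label{gbf}
Let $v,w$ be continuously differentiable and $\alpha$ continuous. Suppose that $v>0$ on $\X_0$, that $v\le0$ on $\partial\X$, and that on $\overline{\X\setminus\X_r}$
\[
\nabla v\cdot\bm f\ge\alpha,\qquad \nabla w\cdot\bm f\ge v,\qquad v\ge0\Rightarrow\alpha\ge0 .
\]
Then the instance is satisfied.
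\end{proposition}

The next observation is standard. It shows that only refutation is at issue.

\begin{proposition}
\label{sat}
An instance is robustly satisfied if and only if the reach-avoid property holds for all initial states in $\overline{\X_0}$. This condition is semi-decidable.
\end{proposition}
\begin{proof}
Necessity follows by taking $\X_0'=\overline{\X_0}$. Conversely, each state in $\overline{\X_0}$ has a trajectory segment that lies in the open set $\X$ and ends in the open set $\X_r$. By Gronwall's inequality this persists, with positive clearance, on a neighborhood of the state and under small perturbations of $\bm f$. Finitely many such neighborhoods cover $\overline{\X_0}$, and hence cover some $\X_0^\eps$. A finite cover of this kind by rational boxes can be found by enumeration and validated integration.
\end{proof}

We also use three classical facts.
\begin{itemize}
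\item[(F1)] There is a finitely presented group with undecidable word problem \cite{No,Bo}. Like every finitely presented group, it is the fundamental group of a finite connected two-dimensional simplicial complex. Such a complex embeds linearly in $\R^5$ with rational vertices \cite[Chapter 3]{Sp}.
\item[(F2)] An edge path is a finite sequence of vertices in which consecutive entries are equal or adjacent. Two edge paths are homotopic with fixed ends if and only if they are related by a sequence of replacements $uu\leftrightarrow u$ and $uvw\leftrightarrow uw$, where $\{u,v,w\}$ spans a simplex \cite[Chapter 3]{Sp}.
\item[(F3)] Every register machine with input $e$ is simulated, instruction by instruction, by a machine with two counters that initially hold $2^e$ and $0$ \cite[Chapter 14]{Mi}.
\end{itemize}

\section{Undecidability of Robust Reach-avoid Verification}
\label{und}
We first describe a program that deforms edge paths in a complex. We then construct a bilinear system in which each trajectory runs this program and carries one point of the path. After closing the loop with a polynomial feedback, we derive the topological obstruction and the main theorem.

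\subsection{A Program on Edge Paths}
Let $Y_0$ be the complex in (F1), and let $o$ be one of its vertices. Add a new vertex $a$ and the edge $[o,a]$, and embed the resulting complex $Y$ in $\R^5$. The target will be located at $a$. Let $w_0,w_1,\ldots$ be a computable enumeration of the edge paths from $o$ to $o$ in $Y_0$. By (F1) and (F2), the set
\[
\mathcal W=\{e\mid w_e\text{ is null-homotopic in }Y\}
\]
is recursively enumerable and undecidable.

\begin{lemma}
\label{carrier}
After a dilation of $Y$ by an integer factor, there is a continuous map $R:\R^5\to\R^5$ such that, for every simplex $\sigma$ of $Y$,
\[
\dist(\bm y,\sigma)\le5\ \Longrightarrow\ R(\bm y)\in\sigma .
\]
\end{lemma}
\begin{proof}
For a vertex $v$, let $Y_v$ be the union of the simplices not containing $v$. These compact sets have no common point, so $\max_v\dist(\bm y,Y_v)$ has a positive minimum on $\R^5$. Dilate $Y$ until this minimum exceeds $5$. Let $R(\bm y)$ be the average of the vertices with weights $(\dist(\bm y,Y_v)-5)_+$. If $\dist(\bm y,\sigma)\le5$ and $v\notin\sigma$, then $\sigma\subseteq Y_v$ and the weight of $v$ vanishes.
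\end{proof}

A \emph{tape} is an infinite edge path $(v_j)_{j\ge0}$ that is eventually equal to $o$. The blank tape is $o^\infty$. A \emph{move} at site $j$ replaces $v_j$ by a vertex $v'$, subject to three conditions: $\{v_j,v',v_{j+1}\}$ spans a simplex; if $j\ge1$, so does $\{v_{j-1},v_j,v'\}$; and if $v_j=a$, then $v'=a$.

\begin{lemma}
\label{moves}
For all $m$ and $e$, one can compute sequences of moves that turn the blank tape into $a^mw_eo^\infty$ and into $a^mo^\infty$. If $e\in\mathcal W$, then some finite sequence of moves turns $a^mw_eo^\infty$ into $a^mo^\infty$.
\end{lemma}
\begin{proof}
Consider a tape whose entries equal to $a$ form an initial segment. To duplicate the entry $v_i$, choose $j_0>i$ with $v_j=o$ for $j\ge j_0$, and overwrite site $j$ with $v_{j-1}$ for $j=j_0,\ldots,i+1$. Each step is a move, since site $j+1$ already holds $v_j$. If $v_i\ne a$, these moves can be undone, so a repetition of a vertex of $Y_0$ can also be deleted.

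To prepend a vertex, duplicate $v_0$ and overwrite site $0$. This proves the first claim. If $\{u,v,w\}$ spans a simplex of $Y_0$, then $uvw\leftrightarrow uuw$ is a move. Hence all replacements in (F2) can be performed inside $w_e$, which proves the second claim.
\end{proof}

Our program has input $e$ and controls two tapes, labelled $+$ and $-$, which are initially blank. With $\nu=2^e$, it proceeds in three stages.
\begin{enumerate}
\item It turns tape $+$ into $a^{2\nu+1}w_eo^\infty$ and tape $-$ into $a^{2\nu+1}o^\infty$ by moves.
\item It searches, without touching the tapes, for a sequence of moves that turns tape $+$ into $a^{2\nu+1}o^\infty$.
\item If it finds one, it performs these moves and then issues the command \textsf{finish}.
\end{enumerate}

The program keeps its own copies of the tapes and never reads them. It acts on them by shifting a common head one site at a time and by issuing commands. By (F3), it is carried out by a machine with states $1,\ldots,N$, counters $n_1,n_2\ge0$ and head position $n_3\ge0$, which starts from $(n_1,n_2,n_3)=(\nu,0,0)$. Each $n_r$ changes by at most one per step. The next state is a function of the current state and of the tests $n_1=0$ and $n_2=0$.

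Enlarging the state set, we assume that each state $q$ records the residues $\mathrm{res}_r(q)$ of $n_r$ modulo $3$. Each state also carries one command, which is \textsf{idle}, \textsf{finish}, or $\textsf{write}(s,v^-,v',v^+)$. The last one is the move that writes $v'$ at site $n_3$ of tape $s$. Here $v^\pm$ are the neighboring entries, with $v^-=v'$ at site $0$. We denote the configuration before step $k\ge0$ by $(q_k,n_{1,k},n_{2,k},n_{3,k})$.

\subsection{A Bilinear System}
The state $\bm z\in\R^{22}$ consists of a clock $c\in\mathbb C$, three registers $(W_r,P_r,Q_r)\in\mathbb C\times\R^2$, scalars $p,q,b$, and a point $\bm y\in\R^5$. The dynamics are
\begin{equation}
\label{bil}
\begin{aligned}
&\dot c=(\mathrm i+u_c)c,\qquad \dot W_r=(\mathrm i\omega_r+u_r)W_r,\qquad \dot P_r=(\ell_r+\omega_r)P_r,\qquad \dot Q_r=\ell_rQ_r,\\
&\dot p=u_p,\qquad \dot q=u_q,\qquad \dot{\bm y}=\bm u_y,\qquad \dot b=u_b,
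\end{aligned}
\end{equation}
where $r=1,2,3$, and the real inputs $u_c,u_r,\omega_r,\ell_r,u_p,u_q,\bm u_y,u_b$ form a vector $\bm u$. Let $\theta_r$ be a continuous argument of $W_r$, so that $\dot\theta_r=\omega_r$. If $Q_r(0)>0$, then
\begin{equation}
\label{int}
A_r=(P_r/Q_r)\exp(-\theta_r)\quad\text{is constant for every input signal.}
\end{equation}
Register $r$ stores $n_r$ as $\theta_r\approx\vartheta n_r$, where $\vartheta=2\pi/3$. By \eqref{int}, input errors do not accumulate in it. The constant $A_3$ will select the point of the tapes that a trajectory carries.

Put $S_r=\|(P_r,Q_r)\|$, $J=[\frac12,N+\frac12]$ and
\[
H(\bm y)=\tfrac12\min\{1,(\|\bm y-a\|-2)_+\}.
\]
Let $\Omega$ be the compact set on which each quantity in the following table is at most its first bound. Let $\Omega'$ be the bounded open set on which each is less than its second bound.
\[
\begin{array}{l|cc}
\text{quantity}&\text{first bound}&\text{second bound}\\\hline
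\big||c|-1\big|,\ \big||W_r|-1\big|,\ |S_r-1|&1/20&1/10\\
\dist(p,J),\ \dist(q,J)&1/4&1/2\\
\dist(\bm y,Y)&3&4\\
|b-H(\bm y)|&1/40&1/20
\end{array}
\]

We now define a continuous feedback $\bm u^*$ on $\overline{\Omega'}$. Each command has a destination $\Psi$ for $\bm y$. For \textsf{idle} it is $R(\bm y)$, and for \textsf{finish} it is $a$. For $\textsf{write}(s,v^-,v',v^+)$ it is $R(\bm y)$ if $sP_3Q_3\le0$, and otherwise
\[
\Psi=\chi(\zeta)\psi(\zeta)+(1-\chi(\zeta))R(\bm y),\qquad \zeta=-\vartheta^{-1}\log|P_3/Q_3| .
\]
Here $\chi:\R\to[0,1]$ is continuous, equals $1$ on $[-0.8,0.8]$ and vanishes outside $(-1,1)$. The path $\psi$ equals $v^-$ on $(-\infty,-0.6]$, $v'$ on $[-0.4,0.4]$ and $v^+$ on $[0.6,\infty)$, and is affine in between. Since $|\zeta|>1$ near $P_3Q_3=0$, the map $\Psi$ is continuous.

Angle brackets denote a continuous table lookup, defined as follows. A real number within $1/4$ of a state is read as that state. The test $n_r=0$ is read as true if $|P_r|\le2|Q_r|$ and as false if $|P_r|\ge4|Q_r|$. Elsewhere the table entries are interpolated by a partition of unity.

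Let $\pi_J$ be the projection onto $J$. Choose a continuous $\kappa:\R^5\to[0,1]$ that equals $1$ if $\|\bm y-a\|\le4$ or $\dist(\bm y,Y)\ge3$, and equals $0$ if $\|\bm y-a\|\ge5$ and $\dist(\bm y,Y)\le2$. Fix $K$ with $(N+3+\diam Y)\exp(-K/16)\le1/40$, and put
\[
G_1=K(\operatorname{Im}c-\tfrac12)_+,\qquad G_2=K(-\operatorname{Im}c-\tfrac12)_+ .
\]
With $\Psi_q$ the destination of the command of state $q$, the feedback is
\begin{equation}
\label{fb}
\begin{aligned}
u_c^*&=1-|c|,\qquad u_r^*=1-|W_r|,\qquad \ell_r^*=1-S_r-\omega_r^*P_r^2/S_r^2,\\
\omega_r^*&=G_2\operatorname{Im}\big(\langle\exp(\mathrm i\vartheta\,\mathrm{res}_r(p))\rangle\,\overline{W_r}\big),\\
u_p^*&=G_1\big(\langle\mathrm{next}(q,\text{tests})\rangle-p\big)+\pi_J(p)-p,\\
u_q^*&=G_2\big(\langle p\rangle-q\big)+\pi_J(q)-q,\\
\bm u_y^*&=G_1\big((1-\kappa)\langle\Psi_q\rangle+\kappa R(\bm y)-\bm y\big)+\kappa\big(R(\bm y)-\bm y\big),\\
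u_b^*&=M\big(H(\bm y)-b\big),\qquad M=40\big(1+\max_{\overline{\Omega'}}\|\bm u_y^*\|\big).
\end{aligned}
\end{equation}

Let $\eta=10^{-3}$. An \emph{$\eta$-solution} is a solution of \eqref{bil} in $\Omega'$ whose input satisfies $\|\bm u(t)-\bm u^*(\bm z(t))\|\le\eta$. In a \emph{disturbed $\eta$-solution}, an arbitrary term of norm at most $\eta$ may also be added to the right-hand side of \eqref{bil}. Such a term destroys \eqref{int}, but not the next lemma.

We repeatedly use an elementary inequality. Let $C$ be closed and convex, and let $\dot{\bm y}=\sum_jk_j(\bm y_j-\bm y)+\bm d$ with $k_j\ge0$ and $\bm y_j\in C$. Then
\begin{equation}
\label{cvx}
\tfrac{d}{dt}\dist(\bm y,C)\le-\Big(\sum\nolimits_jk_j\Big)\dist(\bm y,C)+\|\bm d\| .
\end{equation}
Indeed, if $\bm y_C$ is the point of $C$ nearest to $\bm y$, then $(\bm y_j-\bm y)\cdot(\bm y-\bm y_C)\le-\|\bm y-\bm y_C\|^2$.

\begin{lemma}
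\label{inv}
Along a disturbed $\eta$-solution, each quantity in the table decreases whenever it exceeds its first bound. Moreover, $\frac d{dt}\|\bm y-a\|\le-1$ whenever $2\le\|\bm y-a\|\le4$.
\end{lemma}
\begin{proof}
Each radius $\varrho\in\{|c|,|W_r|,S_r\}$ satisfies $|\dot\varrho-\varrho(1-\varrho)|\le4\eta$, which gives the first row. The second row follows from \eqref{cvx} with $C=J$.

If $3<\dist(\bm y,Y)<4$, then $\bm u_y^*=(G_1+1)(R(\bm y)-\bm y)$, and $R(\bm y)$ lies in a simplex nearest to $\bm y$. Applying \eqref{cvx} to that simplex gives the third row. Since $H$ is $\frac12$-Lipschitz, we have $\frac d{dt}|b-H|\le-M|b-H|+\frac12\|\bm u_y^*\|+3\eta$, which gives the last row.

Finally, if $\|\bm y-a\|\le4$, then $\kappa=1$ and $R(\bm y)=a$. Thus \eqref{cvx} applies with $C=\{a\}$.
\end{proof}

\subsection{Simulation of the Program}
A number $A$ with $0<|A|<1$ selects the tape $\operatorname{sign}A$ and the position $\xi=-\vartheta^{-1}\log|A|>0$ on it. If $(v_j)$ is the content of this tape before step $k$, define the simplex
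\[
\sigma_k(A)=\conv\{v_j\mid|\xi-j|<2/3\}.
\]
Put $\sigma_k(0)=\{o\}$. An arbitrarily short interval of values $A$ around $0$ thus covers all but finitely many sites of both tapes.

\begin{lemma}
\label{sim}
Consider an $\eta$-solution on $[0,\infty)$ with $|\arg c(0)|\le1/10$, $Q_r(0)>0$, $A_1,A_2\in[0.9,1.1]$ and $|A_3|<1$. Suppose that
\begin{equation}
\label{ind}
|p-q_k|,\ |q-q_k|,\ |\theta_r-\vartheta n_{r,k}|\le\tfrac1{20},\qquad\dist(\bm y,\sigma_k(A_3))\le1\qquad\text{at time }2\pi k
\end{equation}
holds for $k=0$. Then it holds for every $k$ such that no earlier step has issued \textsf{finish}. If step $k$ issues \textsf{finish}, then $\|\bm y-a\|\le1$ at time $2\pi(k+1)$.
\end{lemma}
\begin{proof}
Assume \eqref{ind} for $k$, and consider the period $[2\pi k,2\pi(k+1)]$. The clock turns at unit speed and $0.9<|c|<1.1$. Hence $G_2=0$ on the first half of the period and $G_1=0$ on the second. Each gain has integral at least $K(0.9\sin\frac\pi3-\frac12)\frac\pi3>K/4$ over its own half. Note also that $2\pi\eta<1/40$.

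\emph{The state and the registers.} During the first half, $q$ and $\theta_r$ move by at most $\pi\eta$, so they stay within $1/10$ of $q_k$ and $\vartheta n_{r,k}$. For $r=1,2$, equation \eqref{int} gives $P_r/Q_r\le1.1\exp(0.1)<2$ if $n_{r,k}=0$, and $P_r/Q_r\ge0.9\exp(\vartheta-0.1)>4$ otherwise. The lookups therefore return $q_{k+1}$ and the destination $\Psi$ of the command of $q_k$. It follows that $\frac d{dt}|p-q_{k+1}|\le-G_1|p-q_{k+1}|+\eta$ on the whole period. So $|p-q_{k+1}|\le1/20$ throughout the second half. In the same way, $|q-q_{k+1}|\le1/20$ at the end of the period.

The error $E=\theta_r-\vartheta n_{r,k+1}$ starts the second half with $|E|\le\vartheta+0.1<2.2$, and there $\omega_r^*=-G_2|W_r|\sin E$. Since $0.9\sin s\ge s/4$ on $[0,2.3]$, we have $\frac d{dt}|E|\le-G_2|E|/4+\eta$ while $|E|\le2.3$. Thus $|E|$ stays below $2.3$ and ends below $1/20$.

\emph{The destination.} Put $\sigma=\sigma_k(A_3)$ and $\sigma'=\sigma_{k+1}(A_3)$, with $\sigma'=\{a\}$ if the command is \textsf{finish}. We claim that there is a simplex $\tau\supseteq\sigma\cup\sigma'$ such that
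\begin{itemize}
\item[(i)] $a\in\tau$ implies $a\in\sigma'$;
\item[(ii)] during the first half, $\dist(\bm y,\tau)\le2$ implies $\Psi\in\sigma'$.
\end{itemize}
For \textsf{finish}, all tape entries are $o$ or $a$, and we take $\tau=[o,a]$. For \textsf{idle}, and for a write on tape $s$ with $sA_3\le0$, we take $\tau=\sigma=\sigma'$ and use Lemma~\ref{carrier}. It remains to treat a write at site $j=n_{3,k}$ of the tape selected by $A_3$. By \eqref{int}, $\zeta=\xi-\theta_3/\vartheta$, so $|\zeta-(\xi-j)|<0.05$ during the first half.

Suppose first that $|\xi-j|\ge2/3$. Take $\tau=\sigma=\sigma'$, so that $R(\bm y)\in\sigma'$. If $\chi(\zeta)>0$, then $0.6<|\zeta|<1$. In that case $\psi(\zeta)$ is the entry at the neighboring site, which lies within $1/3$ of $\xi$, and hence $\psi(\zeta)\in\sigma'$. This gives (ii).

Suppose now that $|\xi-j|<2/3$, so that $\Psi=\psi(\zeta)$. If $|\xi-j|\le1/3$, then $\Psi=v'$ and $\sigma'=\{v'\}$. Otherwise $\sigma'=\conv\{v',v^\pm\}$, with the sign of $\xi-j$. This is also the sign of $\zeta$, so again $\Psi\in\sigma'$. By the definition of a move, $\tau=\conv(\sigma'\cup\{v_j\})$ is a simplex and satisfies (i). This proves the claim.

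\emph{The point $\bm y$.} While $\dist(\bm y,\tau)\le2$, the inequality $\kappa>0$ forces $\|\bm y-a\|<5$. Lemma~\ref{carrier} then gives $R(\bm y)=a\in\tau$, so $R(\bm y)\in\sigma'$ by (i). Together with (ii), this shows that \eqref{cvx} applies to both $C=\tau$ and $C=\sigma'$, with $\sum_jk_j\ge G_1$ and $\|\bm d\|\le\eta$. The first choice shows that $\dist(\bm y,\tau)\le1+2\pi\eta<2$ on the whole period. The second shows that, at its end,
\[
\dist(\bm y,\sigma')\le(1+\diam Y)\exp(-K/4)+2\pi\eta<1 .\qedhere
\]
\end{proof}

\subsection{Polynomial and Quadratic Realizations}
\label{real}
Choose a polynomial map $\bm U$ with rational coefficients such that $\|\bm U-\bm u^*\|\le\eta/2$ on $\overline{\Omega'}$. Substituting $\bm u=\bm U(\bm z)$ in \eqref{bil} gives a polynomial vector field on $\R^{22}$.

To obtain a quadratic field, introduce a variable $m_I$ for each monomial $\bm z^I$ with $2\le|I|\le\deg\bm U$, and write $m_I=\bm z^I$ for $|I|\le1$. For each new variable fix a factorization $\bm z^I=z_j\bm z^{I'}$, and set
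\[
\dot m_I=L(z_jm_{I'}-m_I).
\]
Replacing each monomial in $\bm U$ by its variable gives an affine map $\widetilde{\bm U}(\bm z,\bm m)$. Since \eqref{bil} is bilinear, the system with $\bm u=\widetilde{\bm U}$ is quadratic.

Let $B\ge1$ bound the coordinates on $\Omega'$, and put $\delta_I=\delta(4B)^{|I|}$. Add the quantities $|m_I-\bm z^I|$ to the table, with bounds $\delta_I$ and $2\delta_I$, and extend $\Omega$ and $\Omega'$ accordingly. Choose $\delta>0$ so small that $\|\widetilde{\bm U}-\bm U\|\le\eta/2$ on $\Omega'$. On $\Omega'$, the velocity $\dot{\bm z}$ is bounded independently of $L$, also under an additive disturbance of norm at most $\eta$. Hence, whenever $|m_I-\bm z^I|>\delta_I$,
\begin{equation}
\label{mon}
\tfrac d{dt}|m_I-\bm z^I|\le L(2B\delta_{I'}-\delta_I)+C=-L\delta_I/2+C,
\end{equation}
with $C$ independent of $L$. Fix an integer $L$ that makes these bounds negative.

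In either realization, we keep the coordinate $b$ and multiply all other coordinates by a rational number $\mu\in(0,1)$. We choose $\mu$ so that the rescaled coordinates together have norm at most $1/20$ on $\Omega'$. Call the new state $\bm x$ and the resulting vector field $\bm f$. We regard $\Omega$ and $\Omega'$ as sets of states $\bm x$, and the old coordinates as linear functions of $\bm x$. On $\Omega'$ we have $\big|\|\bm x\|-H(\bm y)\big|\le1/10$, and therefore
\begin{equation}
\label{geo}
\|\bm x\|\le\tfrac35,\qquad \|\bm y-a\|\le2\Rightarrow\|\bm x\|\le\tfrac1{10},\qquad\|\bm y-a\|\ge3\Rightarrow\|\bm x\|\ge\tfrac25 .
\end{equation}
We take
\[
\X=\{\bm x\mid\|\bm x\|<1\},\qquad\X_r=\{\bm x\mid\|\bm x\|<1/4\},
\]
and fix a rational $\eps_0\in(0,\mu\eta]$ such that all points within $2\eps_0$ of $\Omega$ lie in $\Omega'$. A field $\bm g$ with the regularity of Definition~\ref{rob} is called \emph{admissible} if $\|\bm g-\bm f\|\le\eps_0$ on $\X$.

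\begin{lemma}
\label{stay}
The sets $\Omega$, $\Omega'$ and $\mathcal D=\{\bm x\in\Omega'\mid\|\bm y-a\|\le3\}$ are forward invariant for every admissible $\bm g$. Along its trajectories in $\Omega'$, $\bm z$ is a disturbed $\eta$-solution. For $\bm g=\bm f$ it is an $\eta$-solution.
\end{lemma}
\begin{proof}
The last two claims hold while the trajectory is in $\Omega'$, because $\eps_0/\mu\le\eta$. By Lemma~\ref{inv} and \eqref{mon}, no quantity in the table can exceed the larger of its initial value and its first bound. So the trajectory stays in a compact subset of $\Omega'$, and stays in $\Omega$ if it starts there. The last part of Lemma~\ref{inv} gives the invariance of $\mathcal D$.
\end{proof}

\subsection{The Topological Obstruction}
A perturbation can corrupt the computation completely. The following lemma does not depend on the computation.

\begin{lemma}
\label{obs}
Let $\bm g$ be admissible, let $t_0\ge0$, and let $\bm\gamma:[-1,1]\to\Omega'$ be a continuous path with both ends in $\mathcal D$. Suppose that every trajectory of $\bm g$ that starts on $\bm\gamma$ at time $t_0$ meets $\mathcal D$ at some time $t\ge t_0$. Then the loop $\lambda\mapsto R(\bm y(\bm\gamma(\lambda)))$, based at $a$, is null-homotopic in $Y$.
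\end{lemma}
\begin{proof}
Let $\bm y_\lambda(t)$ be the $\bm y$-component of the trajectory from $\bm\gamma(\lambda)$, and let $t^*(\lambda)\ge t_0$ be its first time in $\mathcal D$. We have $\|\bm y_\lambda(t)-a\|>3$ for $t_0\le t<t^*(\lambda)$. By Lemma~\ref{inv}, we have $\|\bm y_\lambda(t)-a\|<3$ for $t>t^*(\lambda)$. On compact time intervals, both strict inequalities persist under small changes of $\lambda$. Hence $t^*$ is continuous, and so is
\[
(\lambda,s)\longmapsto R\big(\bm y_\lambda((1-s)t_0+st^*(\lambda))\big),\qquad s\in[0,1].
\]
This map takes values in $Y$, since $\dist(\bm y,Y)<4$ on $\Omega'$. At $s=0$ it is the given loop. At $s=1$ and at $\lambda=\pm1$ it equals $a$.
\end{proof}

\subsection{The Main Theorem}
\begin{theorem}
\label{main}
Let $\bm f$ be either the quadratic field or the polynomial field on $\R^{22}$ from Subsection~\ref{real}, with the balls $\X,\X_r$ and the constant $\eps_0$ defined there. From every sufficiently large $e$ one can compute an open ball $\mathcal B_e$, a segment $\mathcal L_e\subseteq\mathcal B_e$, a polygonal curve $\mathcal C_e$ and a number $\eps_e>0$, all with rational data, such that the following hold.
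\begin{enumerate}
\item If $e\in\mathcal W$, the instances with $\X_0=\mathcal B_e$, $\mathcal L_e$ or $\mathcal C_e$ are robustly satisfied.
\item If $e\notin\mathcal W$, the instances with $\X_0=\mathcal B_e$ or $\mathcal L_e$ are violated with margin $\eps_e$, and the instance with $\X_0=\mathcal C_e$ is violated with margin $\eps_0$.
\item In every $\eps_0$-perturbation of these instances, all trajectories from the initial set satisfy $\|\bm x(t)\|\le3/5$ for all $t\ge0$.
\end{enumerate}
In particular, no algorithm decides, given a rational ball $\X_0$ for which $(\bm f,\X,\X_r,\X_0)$ is robust, whether this instance is satisfied. The same holds for segments.
\end{theorem}
\begin{proof}
\emph{The ball and the segment.} Let $\nu=2^e$, and consider the state with
\[
c=1,\quad p=q=q_0,\quad W_r=\exp(\mathrm i\vartheta n_{r,0}),\quad(P_3,Q_3)=(0,1),\quad\bm y=o,\quad b=H(o).
\]
For $r=1,2$, let $(P_r,Q_r)$ be the unit vector with positive entries and $P_r/Q_r=\exp(\vartheta n_{r,0})$. In the quadratic case, let $m_I=\bm z^I$. Put $\rho=\mu20^{-\nu}$, and compute a rational point $\bm x_e$ within $\rho$ of this state that has the same $W_3,P_3,Q_3$. Let $\mathcal B_e$ be the ball of radius $\rho$ around $\bm x_e$.

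On $\overline{\mathcal B_e}$, each old coordinate differs from the value above by at most $2\cdot20^{-\nu}$. Since $\exp(\vartheta)<9$, the relative errors in $P_1,Q_1,P_2,Q_2$ are $O((9/20)^\nu)$. Hence, for large $e$, we have $\overline{\mathcal B_e}\subseteq\Omega$, and Lemma~\ref{sim} applies to every trajectory of $\bm f$ from $\overline{\mathcal B_e}$.

For $\lambda\in[-1,1]$, let $\bm d(\lambda)$ be obtained from $\bm x_e$ by setting $P_3=\lambda20^{-\nu}/2$. These points form the segment $\mathcal L_e$, which lies within $\rho/2$ of $\bm x_e$. The trajectory from $\bm d(\lambda)$ has $A_3=\lambda20^{-\nu}/2$. For $\lambda=\pm1$, its tape position is $\xi=(\nu\log20+\log2)/\vartheta\le2\nu$.

\emph{The curve.} Let $k_e$ be the number of steps of stage 1. Put $T_e=2\pi k_e$ and $\bm\gamma_e(\lambda)=\bm\phi_{T_e}(\bm d(\lambda))\in\Omega$. Both are computable from $e$. Let $\Lambda$ be a rational Lipschitz constant of $\bm f$ on $\X$, and put $\rho'=\frac\rho2\exp(-\Lambda T_e)$. By Gronwall's inequality in reversed time, every point at distance less than $\rho'$ from the path $\bm\gamma_e$ lies in $\bm\phi_{T_e}(\mathcal B_e)\subseteq\Omega$. Compute a rational polygonal path $\bm\pi_e$ with $\|\bm\pi_e-\bm\gamma_e\|\le\min\{\eps_0,\rho'/2\}$ on $[-1,1]$, and let $\mathcal C_e$ be its image. All three initial sets lie in $\Omega$, so claim 3 follows from Lemma~\ref{stay} and \eqref{geo}.

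\emph{The case $e\in\mathcal W$.} By Lemma~\ref{moves}, the program issues \textsf{finish}. By Lemma~\ref{sim} and \eqref{geo}, all trajectories from $\overline{\mathcal B_e}$ are in $\X_r$ at a common time larger than $T_e$, and they never leave $\X$. Thus the property holds on the compact sets $\overline{\mathcal B_e}$ and $\bm\phi_{T_e}(\overline{\mathcal B_e})$. Proposition~\ref{sat} gives claim 1.

\emph{The case $e\notin\mathcal W$.} Put $\sigma(\lambda)=\sigma_{k_e}(\lambda20^{-\nu}/2)$. Define a path $\Gamma$ in $Y$ from the tapes at the end of stage 1. For $\lambda\ne0$, let $(v_j)$ be the tape $\operatorname{sign}\lambda$ and $\xi$ the position selected by $\lambda$. Set $\Gamma(\lambda)=v_j$ if $|\xi-j|\le1/3$, and interpolate affinely in $\xi$ in between. Set $\Gamma(0)=o$. Then $\Gamma(\lambda)\in\sigma(\lambda)$, and $\Gamma$ is continuous because both tapes are eventually $o$.

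The sites $0,\ldots,2\nu$ hold $a$, so $\sigma(\pm1)=\{a\}$. As $\lambda$ decreases from $1$ to $-1$, the path $\Gamma$ goes from $a$ to $o$, follows $w_e$, and returns to $a$. It is therefore not null-homotopic.

Let $\bm\gamma$ be any continuous path with $\|\bm\gamma-\bm\gamma_e\|\le2\eps_0$. It lies in $\Omega'$, and Lemma~\ref{sim} gives
\[
\dist\big(\bm y(\bm\gamma(\lambda)),\sigma(\lambda)\big)\le1+2\eps_0/\mu<2 .
\]
Hence its ends lie in $\mathcal D$, and $R(\bm y(\bm\gamma(\lambda)))\in\sigma(\lambda)$. The straight-line homotopy from this loop to $\Gamma$ stays in $Y$ and fixes the ends. By Lemma~\ref{obs}, we obtain:
\begin{itemize}
\item[($*$)] For every admissible $\bm g$ and every starting time, some trajectory from $\bm\gamma$ never meets $\mathcal D$.
\end{itemize}
By \eqref{geo}, a trajectory in $\Omega'\setminus\mathcal D$ avoids $\X_r^{\eps_0}$.

For an $\eps_0$-perturbation of the instance with $\X_0=\mathcal C_e$, apply ($*$) to $\bm\gamma=\iota\circ\bm\pi_e$ at time $0$. This shows that the perturbation is violated.

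For $\mathcal B_e$ and $\mathcal L_e$, choose a positive rational $\eps_e\le\eps_0\exp(-\Lambda T_e)/(1+T_e)$. Given an $\eps_e$-perturbation, let $\bm\gamma(\lambda)$ be the state at time $T_e$ of the trajectory of $\bm g$ from $\iota(\bm d(\lambda))$. Gronwall's inequality gives $\|\bm\gamma-\bm\gamma_e\|\le\eps_0$. By ($*$), one of these trajectories avoids $\mathcal D$ from time $T_e$ on. It also avoids $\mathcal D$ before $T_e$, since $\mathcal D$ is forward invariant. This proves claim 2.

An algorithm as in the last assertion would decide whether $e\in\mathcal W$ for all large $e$, which is impossible.
\end{proof}

\begin{remark}
The proof for $\mathcal C_e$ applies to every initial set between $\mathcal C_e$ and $\mathcal C_e^{\rho'/2}$. The fixed margin $\eps_0$ is therefore also attained with open semi-algebraic initial sets, namely thin tubes around $\mathcal C_e$.
\end{remark}

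Theorem~\ref{main} excludes both ways of completing the optimization based method that were mentioned in the introduction.

\begin{corollary}
\label{cor}
Fix $\bm f$, $\X$ and $\X_r$ as in Theorem~\ref{main}.
\begin{enumerate}
\item Every recursively enumerable set of violated instances omits infinitely many instances $(\bm f,\X,\X_r,\mathcal C_e)$ that are violated with margin $\eps_0$. This applies to the instances refuted by any sound class of finite, algorithmically checkable certificates, and by any sound recursively axiomatized theory.
\item There is no computable function $d(\X_0)$ such that every robustly satisfied instance with a rational ball $\X_0$ has polynomials $v,w,\alpha$ of degree at most $d(\X_0)$ as in Proposition~\ref{gbf}.
\end{enumerate}
\end{corollary}
\begin{proof}
If the set in the first claim omitted only finitely many of these instances, the complement of $\mathcal W$ would be recursively enumerable, and $\mathcal W$ would be decidable. For the second claim, the existence of $v,w,\alpha$ of a given degree is a first-order statement over the reals and hence decidable \cite{Ta}. Testing it at degree $d(\mathcal B_e)$ would decide $\mathcal W$.
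\end{proof}

\section{Decidable Cases}
\label{dec}
We now show that neither the degree nor the dimension of the initial set in Theorem~\ref{main} can be lowered. Both arguments adapt known techniques. The first is the finite abstraction used for robust safety \cite{Fr99,AB,Ra14}, and it gives a continuous-time counterpart of the result in \cite{Neu}. The second uses Kronecker's theorem, as is customary for linear systems \cite{COW}.

\begin{theorem}
\label{pos}
Reach-avoid verification is quasi-decidable, in every dimension, for instances in which $\X_0$ is a single rational point, and for instances in which $\bm f$ is affine.
\end{theorem}
\begin{proof}
By Proposition~\ref{sat}, it suffices to give a sound refutation procedure that halts on robustly violated instances. The two procedures are then run in parallel.

Let $\X_0=\{\bm x_0\}$. For $h=1,\frac12,\frac13,\ldots$, form a finite graph. Its nodes are the points of $\bm x_0+h^2\mathbb Z^n$ within $Ch^2$ of $\X$, and it has an edge from $\bm x$ to $\bm x'$ if $\|\bm x'-\bm x-h\bm f(\bm x)\|\le Ch^2$. From bounds on $\bm f$ and its derivative, compute $C$ such that $\|\bm f\|\le C$ on $\X$ and such that every trajectory segment in $\X$, sampled at multiples of $h$ and rounded to the lattice, gives a path.

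If no path leads from $\bm x_0$ to a node within $2Ch$ of $\X_r$, the instance is violated. If there is such a path, its linear interpolation solves $\dot{\bm x}=\bm f(\bm x)+\bm d(t)$ with $\|\bm d\|=O(h)$. It stays within $O(h)$ of $\X$ and ends within $O(h)$ of $\X_r$. For a robustly violated instance this is impossible when $h$ is small.

Now let $\bm f$ be affine, and let the instance be violated with margin $\eps$. Then the trajectory of $\bm f$ from some $\bm x_0\in\X_0$ either leaves $\X^\eps$ before entering $\X_r^\eps$, or stays in $\X^\eps\setminus\X_r^\eps$ forever. In the first case it leaves $\overline\X$ before meeting $\overline{\X_r}$. This is an open condition on $\bm x_0$. Points with algebraic coordinates are dense in every semi-algebraic set defined over the real algebraic numbers, so the condition holds at such a point of $\X_0$. Validated integration detects it.

In the second case, $\bm x_0$ lies in the affine subspace $\mathcal E$ of states with bounded forward trajectory. This subspace is defined over the real algebraic numbers and is computable from the Jordan form. The distance between two trajectories in $\mathcal E$ is at most a constant times their initial distance. Hence the trajectory of some algebraic point of $\mathcal E\cap\X_0$ has positive distance from $\X_r$.

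The trajectory of an algebraic point of $\mathcal E$ is a trigonometric polynomial with algebraic frequencies, plus a term that decays at a computable exponential rate. Compute a basis of the additive group generated by the frequencies. By Kronecker's theorem, every tail of the trigonometric part is dense in the image of a torus under a computable map. The distance from the whole trajectory to $\X_r$ can thus be computed to any accuracy, and its positivity is semi-decidable.

Both tests are sound. Running them in parallel over all algebraic points of $\X_0$ and of $\mathcal E\cap\X_0$, respectively, gives the required procedure.
\end{proof}

\section{Conclusion and Future Work}
\label{con}
We proved that unbounded-time reach-avoid verification remains undecidable on robust instances whose margin is not given, already for one quadratic system and three balls. Robustly satisfied instances always have finite proofs, but no sound proof system refutes all robustly violated ones. This separates eventuality from safety, and it limits every extension of the guidance-barrier method. The result is sharp in the degree of the dynamics and in the dimension of the initial set.

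We did not optimize the state dimension $22$. It remains to find the least dimension in which quasi-decidability fails, and in particular to settle planar and three-dimensional systems. Another task is to identify classes of nonlinear systems in which all robust violations have convex certificates.

\end{document}
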